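# Payment Streams and the Effective Dimension of Least-Squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha and Bauer showed that the left singular functions of the valuation operator are minimax regressors for estimating capital, and computed them for Gaussian risk factors and one payment date. We ask how many are needed when there are many dates. Consider any Markov framework in which the conditional expectation over a period of length $h$ has squared Hilbert–Schmidt norm uniformly of order $h^{-Q}$. We show that order $\varepsilon^{-Q}$ functions are necessary and sufficient for a worst-case squared approximation error $\varepsilon$, provided the dates are equally spaced and at most $\varepsilon$ apart. The exponent $Q$ can exceed the number of state variables. For linear Gaussian dynamics with constant coefficient matrices satisfying Kalman's condition, we find $Q$ and the exact asymptotic constant, and determine when the moment-based basis of Ha and Bauer attains the optimal order. For the Merton and Kou models without a jump risk premium, $Q$ is $3/2$ (with a logarithmic factor) and $5/2$. For a Black–Scholes fund with its running maximum or arithmetic average, the worst-case error stays bounded away from zero however many functions are used.

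Keywords: least-squares Monte Carlo, robust basis functions, singular values, payment frequency, path-dependent guarantees.

## 1 Introduction

An insurer's capital at the risk horizon is the conditional value of premiums, fees and benefits that fall due over several decades. The Least-Squares Monte Carlo (LSM) method approximates this value by a linear combination of basis functions of the state variables. Each additional function calls for more simulated paths, so the number of functions largely decides whether the method is feasible.

Ha and Bauer (2019) study the choice of these functions through the *valuation operator*, which maps cash flows to capital. When it is compact, its left singular functions are *robust*: they minimize the worst-case error over all square-integrable cash flows. For a $d$-dimensional Gaussian state and a single payment date they are Hermite polynomials, and order $\log^d(1/\varepsilon)$ of them give a squared error $\varepsilon$. For several dates, the authors propose an approximation based on first and second moments, without an error bound.

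This paper asks which property of a risk model determines the number of robust basis functions when cash flows form a stream. The answer is the speed at which the state forgets its past over short periods. We measure it by the Hilbert–Schmidt integral that Ha and Bauer use only as a test for compactness. If this integral is uniformly of order $h^{-Q}$ over periods of length $h$, we call $Q$ the *effective dimension*. Our main result is that order $\varepsilon^{-Q}$ functions are then necessary and sufficient, uniformly over equally spaced schedules with spacing at most $\varepsilon$. A converse also holds. Neither statement assumes stationarity, reversibility or smoothness.

Table 1 shows the outcome in standard models. An independent Gaussian factor adds one to the effective dimension, whereas a geometric average adds three. Jumps raise it without adding a state variable. For the two path-dependent guarantees that Ha and Bauer consider, the ratchet and the arithmetic Asian, the valuation operator is not compact even in the Black–Scholes model.

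| State variables | $d$ | Order of the number of functions |
|---|---|---|
| Black–Scholes fund | 1 | $\varepsilon^{-1}$ |
| Merton fund | 1 | $\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)}$ |
| Kou fund | 1 | $\varepsilon^{-5/2}$ |
| Fund, interest rate and mortality as in Ha and Bauer | 3 | $\varepsilon^{-3}$ |
| Black–Scholes fund and geometric average | 2 | $\varepsilon^{-4}$ |
| Black–Scholes fund and arithmetic average | 2 | $\infty$ |
| Black–Scholes fund and running maximum | 2 | $\infty$ |

Table 1: Basis functions needed for a small worst-case squared error $\varepsilon$, with dates at most $\varepsilon$ apart. Jump parameters agree under the physical and risk-neutral measures.

For the linear Gaussian frameworks of Section 4 we also obtain the exact asymptotic constant and an explicit Hermite basis of optimal order. The moment-based basis turns out to depend on the first payment date alone. It is of optimal order when $Q=d$, and otherwise loses a factor that grows without bound with the payment frequency.

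All results concern the functional approximation in the worst case. We do not analyze the simulation error, and a particular contract may be much easier to approximate.

### Related Literature and Organization of the Paper

LSM was popularized by Longstaff and Schwartz (2001) and analyzed for risk estimation by Broadie et al. (2015). Glasserman and Yu (2004) and Gerhold (2011) study how many paths a given number of polynomials requires. Our starting point is Ha and Bauer (2019), whose Gaussian calculation follows Khare and Zhou (2009).

Singular values of a single conditional expectation operator are known explicitly for families with polynomial singular functions (Makur and Zheng, 2016). For sums of independent variables, Dembo et al. (2001) find the first nontrivial one, and Johnson (2020) bounds the next and gives a sufficient condition for compactness. We obtain the order of the whole counting function for two jump diffusions, which appears to be new even for one payment date. One step uses the positive expansion that underlies those two papers.

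For a stationary reversible process, the Hilbert–Schmidt integral is a heat trace, and our main result reduces to the classical link between heat traces and eigenvalue counts (used, for example, by Colin de Verdière et al., 2022). Risk models start from a point and are usually irreversible, so the operators for different dates need not commute. We use singular value inequalities in place of the spectral theorem for a generator. In the Gaussian case, $Q$ is the homogeneous dimension of Lanconelli and Polidoro (1994). Our Hermite basis is a Gaussian-weight counterpart of the anisotropic trace spaces found by Niebel and Zacher (2021) for the Kolmogorov equation.

Section 2 describes the setting and Section 3 gives the general result. Section 4 treats Gaussian frameworks, Section 5 applies the results to Variable Annuities, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Valuation Operator for Payment Streams

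### 2.1 Framework

Fix a risk horizon $\tau>0$ and a final date $T>\tau$, and put $H=T-\tau$. We work under the measure $\tilde{\mathbb P}$ of Ha and Bauer (2019), which is physical before $\tau$ and risk-neutral afterwards. The state $Y$ is a càdlàg Markov process in $\mathbb R^d$, and $\mu_t$ is the law of $Y_t$. For $\tau\le s<t\le T$, let
$$L_{s,t}:L^2(\mu_t)\to L^2(\mu_s),\qquad L_{s,t}f=\mathbb E[f(Y_t)\mid Y_s].$$
These operators are contractions, and $L_{s,u}=L_{s,t}L_{t,u}$.

Payments occur at the $n$ dates $\tau+j\Delta$, $1\le j\le n$, where $\Delta=H/n$. Write $\nu=\Delta\sum_{j=1}^n\delta_{j\Delta}$. We also allow continuous payments, for which $n=\infty$, $\Delta=0$ and $\nu$ is Lebesgue measure on $(0,H]$. A cash flow model $\mathbf x=(x_h)$ gives the discounted payment rate $x_h(Y_{\tau+h})$ at time $\tau+h$. Its capital and norm are
$$L\mathbf x=\int L_{\tau,\tau+h}\,x_h\,\nu(dh),\qquad \|\mathbf x\|^2=\int\|x_h\|^2_{L^2(\mu_{\tau+h})}\,\nu(dh).$$
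For finite $n$ this is the valuation operator of Ha and Bauer up to scaling, so it has the same robust basis functions. We leave out a payment at $\tau$ itself, on which the operator is the identity and which needs no regression.

Let $P_V$ be the orthogonal projection on a subspace $V\subset L^2(\mu_\tau)$. The *squared error* of $V$ is $\|L-P_VL\|^2$. We study
$$M(\varepsilon)=M_n(\varepsilon)=\min\{\dim V:\ \|L-P_VL\|^2\le\varepsilon\}.$$
If $L$ is compact, with singular values $\omega_1\ge\omega_2\ge\dots$, then $M(\varepsilon)=\#\{k:\omega_k^2>\varepsilon\}$ and the robust basis functions attain the minimum. Since $\|L\|^2=H$, only $0<\varepsilon<H$ is of interest. The range $\varepsilon\ge\Delta$ corresponds to relative errors $\|L-P_VL\|/\|L\|$ of at least $n^{-1/2}$.

**Lemma 2.1.** *The operators $K_h=L_{\tau,\tau+h}L_{\tau,\tau+h}^*$ decrease in $h$, and*
$$LL^*=\int K_h\,\nu(dh),\qquad M_\infty(\varepsilon+\Delta)\le M_n(\varepsilon)\le M_\infty(\varepsilon).$$

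Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the framework, $\tau$ and $T$. They never depend on $\varepsilon$ or $n$.

### 2.2 Effective Dimension

Let $Z(s,t)=\|L_{s,t}\|_{\rm HS}^2\in[1,\infty]$. When a joint density exists,
$$Z(s,t)=\iint \pi_{Y_t|Y_s}(y|x)\,\pi_{Y_s|Y_t}(x|y)\,dx\,dy.$$
This is the integral in Lemma 2.3 of Ha and Bauer (2019), which goes back to Breiman and Friedman (1985). For $Q>0$, $\gamma\ge0$ and $0<h\le H$, put
$$\zeta(h)=(H/h)^Q\,\big(1+\log(H/h)\big)^\gamma .$$
With $\bar Q=Q+\gamma$, we have
$$r^Q\zeta(h)\le\zeta(h/r)\le r^{\bar Q}\zeta(h),\qquad r\ge1. \tag{1}$$

**Definition 2.1.** *The framework has effective dimension $Q$, with logarithmic order $\gamma$, if there are $c_+,c_->0$ such that*
$$Z(s,t)\le c_+\,\zeta(t-s)\quad\text{for }\tau\le s<t\le T, \tag{U}$$
$$Z(\tau,t)\ge c_-\,\zeta(t-\tau)\quad\text{for }\tau<t\le T. \tag{L}$$

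The quantity $Z$ is multiplicative over independent groups of risk factors, so $Q$ and $\gamma$ are additive over them.

## 3 The Number of Robust Basis Functions

### 3.1 Upper and Lower Bounds

For a bounded operator $R$ and $\eta>0$, let $\mathcal N(\eta;R)$ be the dimension of the spectral subspace of $RR^*$ for $(\eta,\infty)$. For compact $R$, it counts the squared singular values above $\eta$. One Hilbert–Schmidt norm says little about this count. The norms over all subperiods say much more.

**Lemma 3.1.** *Assume (U).*

1. *For every integer $k\ge1$, $\ \mathcal N(4^{-k};L_{s,t})\le4c_+\,\zeta((t-s)/k)$.*
2. *Let $\eta=2^{-\bar Q-1}c_-/c_+$. If $Z(s,s+2h)\ge c_-\zeta(2h)$, then $\mathcal N(\eta;L_{s,s+h})$ and $\mathcal N(\eta;L_{s+h,s+2h})$ are both at least $\eta c_+\zeta(h)$.*

This suggests assembling a basis from single-date problems at geometrically spaced lags.

**Algorithm 3.1.** *Given $\varepsilon$:*

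- *Set $h_1=\max\{\varepsilon/2,\Delta\}$ and $h_m=2^{m-1}h_1$.*
- *For each $m$ with $h_m\le H$, collect the left singular functions of $L_{\tau,\tau+h_m}$ whose squared singular values exceed $\eta_m=4^{-m}\varepsilon/(2h_1)$.*
- *Use all collected functions as regressors.*

Put $\varepsilon_\Delta=\varepsilon$ if $\varepsilon\ge\Delta$, and $\varepsilon_\Delta=\Delta/(1+\log(\Delta/\varepsilon))$ otherwise. The following is our main result.

**Proposition 3.1.** *Under (U), Algorithm 3.1 has squared error at most $\varepsilon$ and uses $\lesssim\zeta(\varepsilon_\Delta)$ functions, for all $n$ and all $0<\varepsilon<H$. If (L) also holds, then*
$$M(\varepsilon)\asymp\zeta(\varepsilon)\qquad\text{for }\Delta\le\varepsilon<H .$$

For continuous payments and $\gamma=0$, this says that $\omega_M\asymp M^{-1/(2Q)}$. For a fixed finite schedule and $\gamma=0$, the first assertion gives $\omega_M\le C\exp(-cM^{1/Q})$, with constants that depend on the schedule. That fast decay can begin only once the relative error is of order $n^{-1/2}$.

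### 3.2 Necessity of the Conditions

Let $M^{(s)}(\varepsilon)$ be the number of functions needed for continuous payments on $(s,T]$ valued at time $s\in[\tau,T)$, with the law of $Y$ unchanged.

**Proposition 3.2.** *Condition (U) holds if and only if $M^{(s)}(\varepsilon)\lesssim\zeta(\varepsilon)$, uniformly in $s$ and $0<\varepsilon\le H$. Given (U), condition (L) holds if and only if $M^{(\tau)}(\varepsilon)\gtrsim\zeta(\varepsilon)$ for $0<\varepsilon<H$.*

## 4 Choice of Basis Functions in Gaussian Frameworks

### 4.1 Exact Asymptotics and an Explicit Basis

Let $Y_\tau$ be Gaussian with nonsingular covariance matrix $\Sigma_\tau$, and suppose that on $[\tau,T]$
$$dY_t=(b(t)+BY_t)\,dt+\sigma\,dW_t, \tag{2}$$
where $b$ is bounded and deterministic and $B,\sigma$ are constant matrices. Let $E_k$ be the span of the columns of $\sigma,B\sigma,\dots,B^k\sigma$. Throughout this section we assume *Kalman's condition* $E_{d-1}=\mathbb R^d$.

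After standardizing and rotating the state, we may assume that $Y_\tau\sim N(0,I)$ and that each $E_k$ is spanned by the first $\dim E_k$ coordinate vectors $e_i$. Put
$$k_i=\min\{k:e_i\in E_k\},\qquad q_i=2k_i+1,\qquad Q=q_1+\dots+q_d. \tag{3}$$
Thus $k_i$ is the number of integrations between the noise and the $i$-th coordinate. Define
$$G_h=\int_0^he^{-Bu}\sigma\sigma'e^{-B'u}\,du,\qquad D_h=\operatorname{diag}(h^{q_i/2}).$$
The next lemma is classical (Lanconelli and Polidoro, 1994).

**Lemma 4.1.** *The limit $G=\lim_{h\downarrow0}D_h^{-1}G_hD_h^{-1}$ exists and is positive definite. Moreover, $cD_h^2\le G_h\le CD_h^2$ on $(0,H]$ for some $c,C>0$.*

For $\alpha\in\mathbb N_0^d$, let $\varphi_\alpha(y)=\prod_i\mathsf h_{\alpha_i}(y_i)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials.

**Proposition 4.1.**

1. *The framework has effective dimension $Q$ given by (3), with $\gamma=0$.*
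2. *For $p\in\mathbb N$, the $p^Q$ functions $\varphi_\alpha$ with $\alpha_i<p^{q_i}$ for all $i$ have squared error $\lesssim1/p$, for every $n$.*
3. *As $\varepsilon\to0$ with $\Delta/\varepsilon\to0$, we have $M(\varepsilon)\sim\kappa\,\varepsilon^{-Q}$, where*
$$\kappa=\pi^{-d}\operatorname{vol}\{w\in\mathbb C^d:F(w)>1\},\qquad F(w)=\int_0^\infty e^{-w^*D_uGD_uw}\,du .$$
*If $\sigma\sigma'$ is nonsingular, then $Q=d$ and, in the original coordinates, $\kappa=\det\Sigma_\tau/(d!\,\det\sigma\sigma')$.*

The second part gives a rule for choosing regressors. Degree $p$ in a directly driven factor should be matched by degree $p^3$ in a once-integrated factor and degree $p^5$ in a twice-integrated one.

### 4.2 Comparison to the Moment-Based Basis

For finite $n$, Algorithm 4.1 of Ha and Bauer (2019) forms the matrix $\bar A=\bar\Gamma\bar\Sigma^{-1}\bar\Gamma'\Sigma_\tau^{-1}$. Here $\bar\Sigma$ is the covariance matrix of the stacked states at all payment dates, and $\bar\Gamma$ is their covariance with $Y_\tau$. The algorithm takes Hermite products along the eigenvectors of $\bar A$ and lists them by decreasing $\prod_i\lambda_i^{\alpha_i}$, where the $\lambda_i$ are the eigenvalues. We consider it with exact moments. Let $\widetilde M(\varepsilon)$ be the length of the shortest initial segment of the list with squared error at most $\varepsilon$.

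**Proposition 4.2.** *We have $\bar A=(I+G_\Delta)^{-1}$, so the list depends only on the first payment date. There is $\varepsilon_0>0$ such that*
$$\widetilde M(\varepsilon)\asymp\varepsilon^{-d}\Delta^{d-Q}\asymp(\varepsilon/\Delta)^{Q-d}\,M(\varepsilon)\qquad\text{for }0<\Delta\le\varepsilon\le\varepsilon_0 .$$

This justifies the moment-based basis when $\sigma\sigma'$ is nonsingular. Otherwise it spends too many functions on integrated factors, which barely move before the first payment. At a fixed tolerance, $\widetilde M$ then diverges as $\Delta\to0$, while $M$ stays bounded.

## 5 Application

### 5.1 Roll-Up and Geometric Asian Guarantees

The roll-up example of Ha and Bauer (2019, Sec. 5.2) has three state variables: the log-fund, a Vasicek short rate and a Gaussian force of mortality. It is of the form (2) with nonsingular $\sigma\sigma'$. Hence $Q=3$, and their basis is of optimal order in the range of Proposition 4.2.

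For a Black–Scholes fund $S$ with a geometric Asian guarantee, the state is $(\log S_t,\int_0^t\log S_u\,du)$. Here $(q_1,q_2)=(1,3)$ and $Q=4$. Proposition 4.1 prescribes degrees below $p^3$ in the standardized integral, and below $p$ in the standardized residual from regressing $\log S_\tau$ on that integral. This takes order $\varepsilon^{-4}$ functions, against $\varepsilon^{-2}\Delta^{-2}$ for the moment-based basis.

### 5.2 Funds with Jumps

Let the state be the log-fund which, up to a deterministic function of time, is
$$Y_t=\sigma W_t+\sum_{i\le N_t}J_i,\qquad 0\le t\le T.$$
Here $\sigma>0$, $N$ is a Poisson process with intensity $\lambda>0$, the $J_i$ are i.i.d., and all are independent. The change of measure at $\tau$ therefore affects only the drift. In the model of Merton (1976), $J$ is normal with variance $\delta^2>0$. In the model of Kou (2002), $J$ is a mixture, with positive weights, of an exponential variable and the negative of an exponential variable.

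**Proposition 5.1.** *The Merton framework has $(Q,\gamma)=(3/2,1/2)$ and the Kou framework has $(Q,\gamma)=(5/2,0)$. In both,*
$$M(\varepsilon)\asymp\zeta(\varepsilon_\Delta)\qquad\text{for all }n\text{ and all }0<\varepsilon<H.$$
*In particular, for a single payment date and $M\to\infty$,*
$$\log(1/\omega_M)\asymp M^{2/3}(\log M)^{-1/3}\ \ \text{(Merton)},\qquad \log(1/\omega_M)\asymp M^{2/5}\ \ \text{(Kou)}.$$

Without jumps, the last quantity is of order $M$. All three models have smooth transition densities, and the difference comes from the tails. Over a period $h$, the state is remembered to within $\sqrt h$ on an interval whose length is of order $h^{-1/2}$ without jumps, $h^{-1}\sqrt{\log(1/h)}$ for Merton, and $h^{-2}$ for Kou. The number of cells of size $\sqrt h$ in this interval is of order $\zeta(h)$.

### 5.3 Ratchet and Arithmetic Asian Guarantees

We say that a framework has *error floor* $\beta$ if $\|L-P_VL\|^2\ge\beta H$ for every $n$ and every finite-dimensional $V$. If $\beta>0$, then $L$ is not compact and $M(\varepsilon)=\infty$ for $\varepsilon<\beta H$. Below, a Black–Scholes fund has constant volatility and a drift that is constant on each of $[0,\tau]$ and $(\tau,T]$.

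**Proposition 5.2.**

1. *If a component $U$ of the state has an atomless law at time $\tau$, there is an error floor $\tilde{\mathbb P}(U_T=U_\tau)^2$.*
2. *For a Black–Scholes fund and $Y_t=(S_t,\max_{u\le t}S_u)$, there is a positive error floor. If $\log S$ has no drift, there is an error floor $\sqrt{\tau/T}$.*
3. *For a Black–Scholes fund and $Y_t=(S_t,t^{-1}\int_0^tS_u\,du)$, there is a positive error floor.*

The first part also covers the five-dimensional framework of Ha and Bauer (2019, Sec. 5.3), which contains the running maximum. In the driftless case with $\tau=1$ and $T=10$, the second part says that every finite basis has a worst-case relative error of at least $10^{-1/4}\approx56\%$.

The third part is less expected, since the average never stands still and the transition law has a density. It is caused by paths on which the fund collapses early, so that its integral is almost frozen. The resulting floor may be very small numerically.

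## 6 Conclusion

In a Markov framework satisfying (U) and (L), the short-period Hilbert–Schmidt norms determine the order of the number of robust basis functions for frequent payments. This exponent can be computed without a singular value decomposition. It shows that time averages and jumps can cost more than additional Gaussian factors.

Stochastic volatility and jump risk premia remain open. For ratchet and arithmetic Asian guarantees, a convergent minimax theory must change the criterion, for instance by restricting the cash flows to Lipschitz payoffs.

## Appendix

## A Proofs and Technical Material

We have $\mathcal N(\eta;R)=\mathcal N(\eta;R^*)$, and by the min-max principle $\mathcal N(\eta;R)$ increases with $RR^*$. The squared error of $V$ is the supremum of $\langle LL^*f,f\rangle$ over unit vectors $f\perp V$, so $M(\varepsilon)=\mathcal N(\varepsilon;L)$. We use the inequalities of Horn and Fan for the singular values $s_i$ of compact operators (Simon, 2005, Chap. 1):
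$$\prod_{i\le j}s_i(RR')\le\prod_{i\le j}s_i(R)\,s_i(R'),\qquad \mathcal N(\eta\eta';RR')\le\mathcal N(\eta;R)+\mathcal N(\eta';R').$$
Note also that $\nu((0,h])\le h$, and that $\nu((0,h])\ge h/2$ for $\Delta\le h\le H$.

**Proof of Lemma 2.1.** For $h<h'$ and the contraction $R=L_{\tau+h,\tau+h'}$,
$$K_{h'}=L_{\tau,\tau+h}RR^*L_{\tau,\tau+h}^*\le K_h.$$
The formula for $LL^*$ follows from $(L^*f)_h=L_{\tau,\tau+h}^*f$. With $K_0=I$, monotonicity gives
$$0\le\int_0^HK_h\,dh-\Delta\sum_{j=1}^nK_{j\Delta}\le\Delta\sum_{j=1}^n(K_{(j-1)\Delta}-K_{j\Delta})\le\Delta I,$$
which implies the last assertion. □

**Proof of Lemma 3.1.**

1. Split $[s,t]$ into $k$ equal periods, so that $L_{s,t}=R_1\cdots R_k$. By Horn's inequality and the inequality of arithmetic and geometric means,
$$s_j(L_{s,t})^2\le\prod_{l=1}^k\Big(\prod_{i\le j}s_i(R_l)^2\Big)^{1/j}\le\Big(\frac{c_+\zeta((t-s)/k)}{j}\Big)^k .$$
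The left side can exceed $4^{-k}$ only if $j<4c_+\zeta((t-s)/k)$.

2. Let $R=L_{s,s+h}$ and $R'=L_{s+h,s+2h}$. We have $R^*R\le\Pi+\eta I$, where $\Pi$ is a projection of rank $\mathcal N(\eta;R)$. Since $R'$ is a contraction, (1) gives
$$2\eta c_+\zeta(h)\le c_-\zeta(2h)\le\operatorname{tr}(R'^*R^*RR')\le\mathcal N(\eta;R)+\eta c_+\zeta(h).$$
The same argument for $R'^*R^*$ gives the bound for $R'$. □

**Proof of Proposition 3.1.** *Error of the algorithm.* Let $f$ be a unit vector orthogonal to all collected functions. Then $\langle K_hf,f\rangle\le\eta_m$ for $h\ge h_m$. Also $\nu((0,h_1))\le\varepsilon/2$, because this mass vanishes if $h_1=\Delta$. Hence
$$\langle LL^*f,f\rangle\le\frac\varepsilon2+\sum_{m\ge1}2h_m\eta_m=\varepsilon .$$

*Number of functions.* Let $\ell=\lceil\log_4(2h_1/\varepsilon)\rceil\ge0$, so that $\eta_m\ge4^{-m-\ell}$. By Lemma 3.1, (1) and $m+\ell\le m(1+\ell)$, step $m$ collects at most
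$$4c_+\,\zeta\Big(\frac{h_m}{m+\ell}\Big)\le4c_+\,m^{\bar Q}\,2^{-(m-1)Q}\,\zeta\Big(\frac{h_1}{1+\ell}\Big) \tag{4}$$
functions. This is summable in $m$, and $h_1/(1+\ell)\asymp\varepsilon_\Delta$.

*Lower bound.* Take $\eta<1$ from Lemma 3.1. If $\Delta\le\varepsilon\le\eta H/4$, put $h=2\varepsilon/\eta\in[\Delta,H/2]$. Then $LL^*\ge(h/2)K_h$, so
$$M(\varepsilon)\ge\mathcal N(\eta;L_{\tau,\tau+h})\ge\eta c_+\zeta(h)\gtrsim\zeta(\varepsilon).$$
If $\eta H/4<\varepsilon<H$, then $M(\varepsilon)\ge1\gtrsim\zeta(\varepsilon)$. □

**Proof of Proposition 3.2.** The upper bound just proved holds verbatim with $s$ in place of $\tau$, the same $\zeta$, and lags $h_m\le T-s$. Together with Proposition 3.1, this gives both "only if" statements.

Suppose that $M^{(s)}\lesssim\zeta$ uniformly. The operator $LL^*$ for continuous payments after $s$ dominates $hL_{s,s+h}L_{s,s+h}^*$. Therefore
$$\mathcal N(u;L_{s,s+h})\le M^{(s)}(uh)\lesssim u^{-\bar Q}\zeta(h),\qquad 0<u\le1.$$
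Fix an integer $k>\bar Q$ and split the period into $k$ equal parts. Fan's inequality, with threshold $u^{1/k}$ for each factor, gives $\mathcal N(u;L_{s,s+h})\lesssim u^{-\bar Q/k}\zeta(h)$. Integrating over $u\in(0,1)$ yields (U).

Now assume (U) and $M^{(\tau)}\gtrsim\zeta$. For $h<H/2$, run Algorithm 3.1 with $\Delta=0$ and $\varepsilon=2h$, so that $h_1=h$ and $\eta_m=4^{-m}$. Step $m$ collects at most $4^mZ(\tau,\tau+h_m)\le4^mZ(\tau,\tau+h)$ functions. Using (4) for $m>m_0$, we get
$$c\,\zeta(h)\le M^{(\tau)}(2h)\le4^{m_0+1}Z(\tau,\tau+h)+4c_+\zeta(h)\sum_{m>m_0}m^{\bar Q}2^{-(m-1)Q}.$$
A sufficiently large fixed $m_0$ gives (L) for these $h$. For $h\ge H/2$, use $Z\ge1$. □

**Proof of Lemma 4.1.** Since $e_i'B^j\sigma=0$ for $j<k_i$, row $i$ of $e^{-Bu}\sigma$ equals $\Xi_i(u)+O(u^{k_i+1})$, where $\Xi_i(u)=(-u)^{k_i}e_i'B^{k_i}\sigma/k_i!$. Hence the limit exists and equals $G=\int_0^1\Xi(u)\Xi(u)'\,du$.

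Suppose $v'Gv=0$, and let $v^{(k)}$ be the part of $v$ on the coordinates with $k_i=k$. Comparing powers of $u$ gives $v^{(k)\prime}B^k\sigma=0$. So $v^{(k)}$ is orthogonal to $E_{k-1}$ (with $E_{-1}=\{0\}$) and to the columns of $B^k\sigma$. These span $E_k$, which contains $v^{(k)}$, and thus $v=0$.

Finally, $G_h$ is continuous and increasing in $h$, so the two-sided bound extends from small $h$ to $(0,H]$. □

**Proof of Proposition 4.1.** By (2), $e^{-Bh}Y_{s+h}$ is the sum of $Y_s$, a constant, and an independent $N(0,G_h)$ vector. Write $\Sigma_s$ for the covariance matrix of $Y_s$. By Ha and Bauer (2019, Prop. 4.3), the squared singular values of $L_{s,s+h}$ are the products $\prod_i\lambda_i^{\alpha_i}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_s(\Sigma_s+G_h)^{-1}$. For $s=\tau$, the same result states that
$$K_h=\mathcal T\big((I+G_h)^{-1}\big).$$
Here, for a symmetric matrix $0<A\le I$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, the operator $\mathcal T(A)$ multiplies $\prod_i\mathsf h_{\alpha_i}(v_i'y)$ by $\prod_i\lambda_i^{\alpha_i}$. On Hermite polynomials of total degree $j$, identified with symmetric $j$-tensors, it acts as $A^{\otimes j}$ (Janson, 1997, Chap. 4). In particular, $A\le\hat A$ implies $\mathcal T(A)\le\mathcal T(\hat A)$.

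*Part 1.* Summing the geometric series gives $Z(s,s+h)=\det(\Sigma_s+G_h)/\det G_h$. By Lemma 4.1 this is $\asymp h^{-Q}$, uniformly in $s$, since $\Sigma_s$ is continuous and positive definite on $[\tau,T]$.

*Part 2.* We have $LL^*\le\int_0^H\mathcal T((I+cD_h^2)^{-1})\,dh$. The right side is diagonal in the $\varphi_\alpha$. If $\alpha_i\ge p^{q_i}$ for some $i$, its eigenvalue is at most
$$\int_0^H(1+ch^{q_i})^{-\alpha_i}\,dh\le\int_0^\infty e^{-c'(ph)^{q_i}}\,dh\lesssim1/p .$$

*Part 3.* By Lemma 2.1 we may take $n=\infty$. If $Q=1$, then $d=1$ and $\omega_{j+1}^2=\int_0^H(1+G_h)^{-j}dh\sim1/(Gj)$, which is the claim. Assume $Q>1$.

For $z\in\mathbb C^d$, let $\Pi_z$ be the projection on the unit vector
$$\chi_z(y)=e^{z'y-z'z/2-|z|^2/2}=e^{-|z|^2/2}\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\,\varphi_\alpha(y).$$
Let $\mathfrak m$ be $\pi^{-d}$ times Lebesgue measure on $\mathbb C^d$, and put $\hat G_h=(I+G_h^{-1})^{-1}$. Then $\int\Pi_z\,d\mathfrak m=I$, and
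$$\langle K_h\chi_z,\chi_z\rangle=e^{-z^*\hat G_hz},\qquad K_h=\det(I+G_h)\int e^{-z^*G_hz}\,\Pi_z\,d\mathfrak m .$$
To check these identities, rotate so that $G_h$ is diagonal. They then reduce to the exponential series and to $\int_{\mathbb C}e^{-(1+g)|z|^2}|z|^{2j}\,d\mathfrak m=j!\,(1+g)^{-j-1}$.

Integrating over $h$ gives $\langle LL^*\chi_z,\chi_z\rangle=F_-(z)$ and $LL^*=\int F_+(z)\,\Pi_z\,d\mathfrak m$, with
$$F_-(z)=\int_0^He^{-z^*\hat G_hz}\,dh,\qquad F_+(z)=\int_0^H\det(I+G_h)\,e^{-z^*G_hz}\,dh .$$
In this situation the inequalities of Berezin (1972) and Lieb (1973) state that, for convex $\phi\ge0$,
$$\int\phi(F_-)\,d\mathfrak m\le\operatorname{tr}\phi(LL^*)\le\int\phi(F_+)\,d\mathfrak m .$$

We take $\phi(x)=(x/\varepsilon-v)_+$ with $v>0$, and substitute $h=\varepsilon u$ and $z=D_\varepsilon^{-1}w$. The latter substitution has Jacobian $\varepsilon^{-Q}$. Lemma 4.1 also holds for $\hat G_h$, with the same limit, because
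$$D_h^{-1}\hat G_hD_h^{-1}=(D_h^2+D_hG_h^{-1}D_h)^{-1}.$$
Hence, for $w\ne0$,
$$\varepsilon^{-1}F_\pm(D_\varepsilon^{-1}w)\to F(w),\qquad \varepsilon^{-1}F_\pm(D_\varepsilon^{-1}w)\le C\int_0^\infty e^{-c|D_uw|^2}du\le\frac{C'}{[w]},$$
where $[w]=\max_i|w_i|^{2/q_i}$. Since $\mathfrak m\{[w]\le r\}=r^Q$ and $Q>1$, the function $(C'/[w]-v)_+$ is integrable. Moreover $F(D_rw)=F(w)/r$, so $\mathfrak m\{F>r\}=\kappa r^{-Q}$. Dominated convergence gives
$$\varepsilon^Q\sum_k(\omega_k^2/\varepsilon-v)_+\to\int(F-v)_+\,d\mathfrak m=\int_v^\infty\kappa r^{-Q}\,dr .$$
The left side is convex in $v$ and the limit is differentiable, so the right derivatives at $v=1$ converge. This says that $\varepsilon^QM(\varepsilon)\to\kappa$.

If $\sigma\sigma'$ is nonsingular, then $G=\sigma\sigma'$ in the standardized coordinates and $F(w)=1/(w^*Gw)$. Thus $\kappa=1/(d!\det G)$, and undoing the standardization gives the stated value. □

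**Proof of Proposition 4.2.** Since $\Sigma_\tau=I$ and the process is Gaussian, $\bar A$ is the covariance matrix of $\mathbb E[Y_\tau\mid Y_{\tau+\Delta},\dots,Y_T]$. By the Markov property, this conditional expectation equals $\mathbb E[Y_\tau\mid Y_{\tau+\Delta}]$. Hence $\bar A=(I+G_\Delta)^{-1}$.

Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G_\Delta$, with eigenvectors $v_i$, and put $r_i=\log(1+g_i)$. For $\Delta\le1$, Lemma 4.1 gives $r_i\asymp g_i\asymp\Delta^{q_i}$, where $q_1=1$. The list consists of the orthonormal functions $\prod_i\mathsf h_{\alpha_i}(v_i'y)$, ordered by increasing $\alpha\cdot r$.

*Lower bound.* Let $f=\mathsf h_j(v_1'y)$. From $G_h\le ChI$ we get $\langle K_hf,f\rangle\ge e^{-Chj}$. Hence $\langle LL^*f,f\rangle\ge e^{-C}/(2j)$ whenever $\Delta\le1/j\le H$. For small $\varepsilon_0$ we may take $j=\lfloor e^{-C}/(4\varepsilon)\rfloor$, and the bound then exceeds $\varepsilon$.

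Any admissible segment must therefore contain $f$, and with it every $\alpha$ such that $\alpha_i<jr_1/(dr_i)$ for all $i$. There are at least $\prod_i jr_1/(dr_i)\gtrsim\varepsilon^{-d}\Delta^{d-Q}$ of these.

*Upper bound.* For $\Delta\le h\le H$ we have $D_h^2\ge(h/\Delta)D_\Delta^2$, and so $G_h\ge c(h/\Delta)G_\Delta$. The numbers $hg_i/\Delta$ are bounded. Thus $K_h$ is dominated by an operator that is diagonal in the list, with eigenvalues $\exp(-c'h\,\alpha\cdot r/\Delta)$. Integrating against $\nu$ shows that the segment $\{\alpha\cdot r\le\Delta/(c'\varepsilon)\}$ has squared error at most $\varepsilon$. Its length is at most
$$\prod_i\Big(1+\frac{\Delta}{c'\varepsilon r_i}\Big)\lesssim\varepsilon^{-d}\Delta^{d-Q}.$$
The comparison with $M(\varepsilon)$ follows from Proposition 3.1. □

**Proof of Proposition 5.1.** A deterministic shift of the state does not affect singular values, so we drop it. Let $p_t$ be the density of $Y_t$. For $h=t-s$,
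$$Z(s,t)=\int\frac{(p_s*p_h^2)(y)}{p_t(y)}\,dy. \tag{5}$$
We estimate this integral by exponential tilting, as in saddlepoint approximations.

*Step 1: Tilting.* Let $\Theta$ be the open interval on which $\Lambda=\Lambda(\theta)=\lambda\mathbb E e^{\theta J}$ is finite. Put
$$\psi(\theta)=\sigma^2\theta^2/2+\Lambda(\theta)-\lambda,\qquad p_t^\theta(x)=e^{\theta x-t\psi(\theta)}p_t(x).$$
Then $p_t^\theta$ is the density of a jump diffusion with volatility $\sigma$, intensity $\Lambda$, mean $t\psi'$ and variance $t\psi''$. For Merton, its jumps $J^\theta$ are normal with variance $\delta^2$ and mean $\mathbb EJ+\delta^2\theta$. For Kou they are again two-sided exponential. Near an endpoint of $\Theta$, one side has weight tending to one and mean size $\asymp\Lambda$, while the other has bounded mean size.

Let $v(u)=\sqrt{\log u}$ for Merton and $v(u)=u$ for Kou, and write $v=v(\Lambda)$. As $\theta$ approaches either endpoint,
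$$\psi\sim\Lambda\to\infty,\quad|\psi'|\asymp\Lambda v,\quad\psi''\asymp\Lambda v^2,\quad\mathbb E|J^\theta|^3\lesssim v^3,\quad|\theta|\lesssim\sqrt{\log\Lambda}. \tag{6}$$
For fixed $r>0$, we also have
$$\mathbb E[1-\cos\xi J^\theta]\gtrsim1/\log\Lambda\qquad\text{for }|\xi|\ge r/v. \tag{7}$$
Indeed, for Merton the left side is at least $1-e^{-\delta^2\xi^2/2}$. For Kou, an exponential variable with mean $m$ gives the value $m^2\xi^2/(1+m^2\xi^2)$.

Given $y$, let $\theta$ be the unique solution of $t\psi'(\theta)=y$. By (6) and the convexity of $\Lambda$,
$$\operatorname{Leb}\{y:\Lambda\le u\}\asymp u\,v(u)\qquad\text{for large }u. \tag{8}$$

*Step 2: A local limit theorem.* As $\Lambda\to\infty$, uniformly in $x\in\mathbb R$ and $t\in[\tau,T]$,
$$\sqrt{\psi''}\,p_t^\theta\big(t\psi'+x\sqrt{\psi''}\big)-(2\pi t)^{-1/2}e^{-x^2/(2t)}\to0. \tag{9}$$
To see this, write the centered characteristic function as $e^{t\Psi(\xi)}$. By (6), $|\Psi(\xi)+\psi''\xi^2/2|\lesssim\psi''v|\xi|^3$. Hence $\Psi(\xi/\sqrt{\psi''})\to-\xi^2/2$, and $\operatorname{Re}\Psi(\xi)\le-\psi''\xi^2/4$ on $|\xi|\le r/v$ for a small fixed $r$.

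For $|\xi|>r/v$, (7) gives $\operatorname{Re}\Psi(\xi)\le-\sigma^2\xi^2/2-c\Lambda/\log\Lambda$. This region contributes $O(\sqrt{\psi''}e^{-c\tau\Lambda/\log\Lambda})=o(1)$ to the rescaled inversion integral. Dominated convergence on the remaining region proves (9).

It follows that
$$\sup_xp_s^\theta(x)\lesssim p_t^\theta(t\psi'(\theta))\qquad\text{for all }\theta\in\Theta,\ s,t\in[\tau,T]. \tag{10}$$
Near the endpoints this comes from (9). For $\theta$ in a compact set, the Gaussian part bounds the left side above, and the event of no jump bounds the right side below.

*Step 3: Upper bound on $Z$.* Fix $a>0$ with $\pm a\in\Theta$, and suppose $\theta\ge0$. Since $p_h(x)=e^{h\psi(a)-ax}p_h^a(x)\lesssim h^{-1/2}e^{-ax}$,
$$p_h(x)^2\lesssim h^{-1/2}\,e^{h\psi(\theta-a)-\theta x}\,p_h^{\theta-a}(x).$$
In both models $\psi(\theta-a)=o(\Lambda(\theta))$ at the right endpoint. With (10), this gives
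$$\frac{(p_s*p_h^2)(y)}{p_t(y)}\lesssim h^{-1/2}e^{-h(\psi(\theta)-\psi(\theta-a))}\,\frac{(p_s^\theta*p_h^{\theta-a})(y)}{p_t^\theta(y)}\lesssim h^{-1/2}e^{-h\Lambda/2}.$$
For $\theta<0$, replace $a$ by $-a$. Now
$$\int e^{-h\Lambda/2}\,dy=\frac h2\int_0^\infty e^{-hu/2}\operatorname{Leb}\{y:\Lambda\le u\}\,du,$$
so (5) and (8) yield $Z(s,t)\lesssim\zeta(h)$ with the stated $(Q,\gamma)$.

*Step 4: Lower bound on $Z$.* The event of no jump gives $p_h(x)\gtrsim h^{-1/2}$ for $|x|\le\sqrt h$. Take such an $x$, and take $y$ with $\Lambda_0\le\Lambda\le1/h$, where $\Lambda_0$ is a large constant. By (6), $|\theta x|$ and $h\psi$ are bounded, and
$$|y-x-s\psi'|\le h|\psi'|+\sqrt h\lesssim v\asymp\sqrt{\psi''/\Lambda}.$$
So (9) gives
$$\frac{p_s(y-x)}{p_t(y)}=e^{\theta x-h\psi}\,\frac{p_s^\theta(y-x)}{p_t^\theta(y)}\gtrsim1 .$$
By (5) and (8), $Z(s,t)\gtrsim h^{-3/2}v(1/h)\asymp\zeta(h)$ for small $h$. For other $h$, use $Z\ge1$.

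Thus $Z(s,t)\asymp\zeta(t-s)$ for all $\tau\le s<t\le T$. In view of Proposition 3.1, it remains to bound $M(\varepsilon)$ below for $\varepsilon<\Delta$.

*Step 5: Errors below the spacing.* Let $f(y)=\sum_ja_je^{i\xi_jy}$ be a finite sum with unit norm in $L^2(\mu_t)$, and put $b_j=a_je^{t\psi(i\xi_j)}$. Then
$$\|L_{s,t}f\|^2=\sum_{j,l}b_j\bar b_l\,e^{sC_{jl}},\qquad C_{jl}=\sigma^2\xi_j\xi_l+\lambda\,\mathbb E\big[(e^{i\xi_jJ}-1)(e^{-i\xi_lJ}-1)\big].$$
The matrix $(C_{jl})$ is positive semidefinite, and so are its entrywise powers. Hence $\|L_{s,t}f\|^2=\sum_mw_m(s/t)^m$ with $w_m\ge0$ and $\sum_mw_m=1$. Jensen's inequality gives, for $\tau\le s<t$,
$$\|L_{\tau,t}f\|^2\ge\|L_{s,t}f\|^{2\rho},\qquad\rho=\frac{\log(t/\tau)}{\log(t/s)}\ge1 .$$
By density, this holds for every unit vector $f$.

Take $t=\tau+\Delta$ and $s=t-\Delta/k$ with an integer $k\ge2$, so that $\rho\le kT/\tau$. The second part of Lemma 3.1, applied to $[t-2\Delta/k,t]$, provides a subspace of dimension $\gtrsim\zeta(\Delta/k)$ whose unit vectors satisfy $\|L_{s,t}f\|^2>\eta$. They therefore satisfy $\|L_{\tau,t}f\|^2>\eta^{kT/\tau}$. Since $LL^*\ge\Delta K_\Delta$,
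$$M(\Delta\eta^{kT/\tau})\gtrsim\zeta(\Delta/k).$$

Choose $k=\lfloor\tau\log(\Delta/\varepsilon)/(T\log(1/\eta))\rfloor$. If $k\ge2$, we obtain $M(\varepsilon)\gtrsim\zeta(\varepsilon_\Delta)$. If $k<2$, then $\varepsilon_\Delta\asymp\Delta$, and $M(\varepsilon)\ge\max\{1,M(\Delta)\}\gtrsim\zeta(\Delta)$ by Proposition 3.1. For $n=1$, inverting $M(\varepsilon)\asymp\zeta(\varepsilon_\Delta)$ gives the last assertion. □

**Proof of Proposition 5.2.** It suffices to find events $\mathcal E_k\in\sigma(Y_\tau)$ and $\mathcal E_k'\in\sigma(Y_T)$ of positive probability with
$$\tilde{\mathbb P}(\mathcal E_k)\to0,\qquad\liminf_k\frac{\tilde{\mathbb P}(\mathcal E_k\cap\mathcal E_k')^2}{\tilde{\mathbb P}(\mathcal E_k)\,\tilde{\mathbb P}(\mathcal E_k')}\ge\beta. \tag{11}$$
Indeed, the normalized indicators $f_k$ of $\mathcal E_k$ tend weakly to zero, so $P_Vf_k\to0$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
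$$\|L^*f_k\|^2\ge H\|L_{\tau,T}^*f_k\|^2\ge\beta H-o(1).$$
Hence $\|L^*(I-P_V)\|^2\ge\beta H$. If $\mathcal E_k'\subset\mathcal E_k$, the ratio in (11) is $\tilde{\mathbb P}(\mathcal E_k'\mid\mathcal E_k)$.

*Part 1.* Let $p=\tilde{\mathbb P}(U_T=U_\tau)$, which we may assume positive. Partition $\mathbb R$ into intervals $I_1,\dots,I_k$ with $\tilde{\mathbb P}(U_\tau\in I_j)=1/k$. Then
$$\sum_j\tilde{\mathbb P}(U_\tau\in I_j,\,U_T\in I_j)\ge p,\qquad\sum_j\sqrt{\tilde{\mathbb P}(U_\tau\in I_j)\,\tilde{\mathbb P}(U_T\in I_j)}\le1 .$$
So for some $j$, the events $\{U_\tau\in I_j\}$ and $\{U_T\in I_j\}$ have ratio at least $p^2$ in (11).

*Part 2.* Let $U$ be the running maximum. Under the physical measure the fund is a geometric Brownian motion, so $U_\tau$ has a density and $\{U_T=U_\tau\}$ has positive probability. Both facts persist under the equivalent measure $\tilde{\mathbb P}$, so part 1 gives a positive floor. The same reasoning applies in the five-dimensional framework of Ha and Bauer.

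Without drift, the reflection principle gives $\tilde{\mathbb P}(U_t\le S_0e^{1/k})\sim k^{-1}\sqrt{2/(\pi\sigma^2t)}$, where $\sigma$ is the volatility. These events for $t=\tau$ and $t=T$ are nested, and the ratio in (11) tends to $\sqrt{\tau/T}$.

*Part 3.* After rescaling time and the fund, $S=e^{2X}$, where $X$ is a standard Brownian motion with a constant drift $b$ on $[0,\tau]$ and another constant drift afterwards. Let $A_t=\int_0^te^{2X_u}du$. By Yor's formula (Matsumoto and Yor, 2005, Thm. 4.1),
$$\tilde{\mathbb P}(A_\tau\in da,\,X_\tau\in dx)=e^{bx-b^2\tau/2}\exp\Big(-\frac{1+e^{2x}}{2a}\Big)\,\vartheta(e^x/a)\,\frac{da\,dx}{a},$$
where
$$0\le\vartheta(r)=\frac{r\,e^{\pi^2/(2\tau)}}{\sqrt{2\pi^3\tau}}\int_0^\infty e^{-\xi^2/(2\tau)-r\cosh\xi}\,\sinh\xi\,\sin(\pi\xi/\tau)\,d\xi\lesssim re^{-r}.$$
So $(u,r)=(1/A_\tau,\ e^{X_\tau}/A_\tau)$ has a density proportional to
$$u^{-b-1}e^{-u/2}\,e^{-r^2/(2u)}\,r^{b-1}\vartheta(r).$$

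The function $r^{b-1}\vartheta(r)$ is integrable. At infinity this follows from the bound on $\vartheta$. Near zero it follows by integrating the density over $1\le u\le2$, $r\le1$. By dominated convergence, the law of $(u-k,r)$ given $u\ge k$ converges in total variation as $k\to\infty$. The limit is an independent pair $(w,\hat r)$, where $w$ is exponential with rate $1/2$ and $\hat r$ has density proportional to $r^{b-1}\vartheta(r)$.

Now $A_T=A_\tau+e^{2X_\tau}\hat A$, where $\hat A$ is finite and independent of the path up to $\tau$. Therefore
$$\frac1{A_\tau}-\frac1{A_T}\le\frac{e^{2X_\tau}\hat A}{A_\tau^2}=r^2\hat A .$$
For the nested events $\mathcal E_k=\{A_\tau\le1/k\}$ and $\mathcal E_k'=\{A_T\le1/k\}$, it follows that
$$\liminf_k\tilde{\mathbb P}(\mathcal E_k'\mid\mathcal E_k)\ge\Pr(w\ge\hat r^2\hat A)=\mathbb E\,e^{-\hat r^2\hat A/2}>0,$$
with $\hat A$ independent of $(w,\hat r)$. This proves (11) with a positive $\beta$. □
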